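# Master Assortments: The Value of Preprocessing for Assortment Planning under Ranking-based Choice Models

Claude

*Autonomous unpublished manuscript*

We consider a retailer with $n$ potential products whose customers follow a fixed ranking-based choice model, while her margins and costs keep changing. Each assortment problem, taken alone, is NP-hard to approximate within $n^{1-\epsilon}$. We show that one exponential-time computation on the choice model, made before any price or cost is known, lowers the exponent from $1$ to $1/2$. We measure profit relative to the empty assortment and assume that no sale is worse than a lost sale. Without substitution penalties, there are $n+1$ *master assortments* such that, for all margins, fixed costs and lost sale penalties, a single product or a master stripped of its unprofitable products is within a factor $\sqrt{8n}$ of optimal. With a linear substitution penalty of changing slope, a polynomial list gives $O(\sqrt n\log n)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no preprocessing with output of polynomial size allows a polynomial-time ratio of $n^{1/2-\epsilon}$. Under the same assumption, the exponent returns to $1$ when there is a fixed cost and the penalty function can change arbitrarily. Our results also show that $1/2$ is the exponent for submodular demand queries with preprocessing.

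Key words: Assortment, Choice models, Preprocessing, Approximation, Committee selection

## 1. Introduction

In this paper we study a retailer who must solve her assortment problem many times under the same ranking-based choice model (RBM). Preferences are estimated rarely, whereas margins and costs move often. We ask how much one expensive computation on the choice model can help with all of the problems that follow.

The question comes from the working paper *Heuristics for the Assortment Planning Problem under Ranking-based Consumer Choice Models*, which we call the In-Out paper. That paper points to weekly changes in prices and costs as a reason why enumeration is unusable. It also finds that an assortment chosen for one set of margins and fixed costs can do poorly under another. It leaves the retailer two options each week: an exact algorithm with exponential worst case, or greedy heuristics whose best guarantee is a factor $n-1$. Aouad et al. (2018) later proved that a factor $n^{1-\epsilon}$ is NP-hard to achieve. However, their reduction places the hard instance in the consumer types, which are the part of the problem that stays the same from week to week.

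We show that keeping the choice model fixed changes the answer. Our *Master-Prune Algorithm* computes a short list of master assortments once. When the prices and costs arrive, it deletes the unprofitable products from each master and compares the results with the single-product assortments. Table 1 gives the guarantees, and in every row the exponent is the best possible.

| Revealed after preprocessing | Restriction | Achievable ratio | Unachievable ratio |
|---|---|---|---|
| margins, fixed costs, lost sale penalty | no substitution penalty | $\sqrt{8n}$ | $n^{1/2-\epsilon}$ |
| the same, and the slope of the substitution penalty | linear penalty | $O(\sqrt n\log n)$ | $n^{1/2-\epsilon}$ |
| margins, lost sale penalty, substitution penalty function | no fixed costs | $\sqrt{8n}+1$ | $n^{1/2-\epsilon}$ |
| all prices and costs | none | $n$ | $n^{1-\epsilon}$ |

**Table 1** Ratios for profit relative to the empty assortment, when no sale is worse than a lost sale. The last column assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

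The main difficulty is the fixed cost. A product that keeps 99% of its demand may lose all of its profit, so it is not enough to approximate demands. We instead treat the products as voters, who rank the assortments by their own sales. These rankings do not depend on prices or costs. By results in committee selection, a few assortments can be elected so that any challenger outsells all of them on only a few products.

Much of the work on the RBM avoids the hardness result by restricting the instance. For example, Feldman et al. (2019) consider short preference lists and Aouad et al. (2021) consider structured consideration sets. In the absence of fixed and penalty costs, Aouad et al. (2018) and Berbeglia and Joret (2020) obtain ratios that are logarithmic in the spread of the margins. Bertsimas and Mišić (2019) develop exact integer programming methods. In contrast, we allow any types and any spread of margins, and we include fixed costs.

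The closest work is that of Feige and Jozeph (2014), whose model of preprocessing we adopt. They study demand queries, which ask for a set maximizing a submodular value minus a sum of prices. They show that preprocessing yields ratios that are NP-hard without it, and also that it has limits. Their work gives a ratio of $O(\sqrt n)$ for weighted independent set in a fixed graph (see also Bazzi et al. (2015)). To our knowledge, matching bounds were not known for either problem, and we obtain the exponent $1/2$ for both. The sketches of Goemans et al. (2009) approximate a monotone submodular value within about $\sqrt n$, but such an approximation gives no guarantee once prices are subtracted.

We borrow two tools. The voting lemmas in §3 are due in substance to Cheng et al. (2020), Jiang et al. (2020) and Charikar et al. (2025). The $n^{1/2-\epsilon}$ bound starts from a theorem of Austrin et al. (2021) on universal factor graphs.

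We describe the model in §2 and the voting lemmas in §3. We present the algorithm in §4 and add substitution penalties in §5. We prove the matching lower bound in §6, examine our assumptions in §7 and conclude in §8.

## 2. Model

We use the model of the In-Out paper, with fixed costs that may differ across products. Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be the set of products. A *type* is an ordered list of distinct products, possibly empty, and $\alpha_\tau$ is the proportion of customers of type $\tau$. A customer buys the first product on his list that is offered, and buys nothing if there is none.

Let $P_j^k(S)$ be the proportion of customers who buy $j$ from assortment $S$ as their $k$-th choice. Let $P_j(S)=\sum_kP_j^k(S)$ and $P_0(S)=1-\sum_{j\in S}P_j(S)$. Removing other products never takes a customer away from $j$, so
$$P_j^k(T)\ge P_j^k(S)\quad\text{for } j\in T\subseteq S. \tag{1}$$

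A *scenario* consists of margins $\pi_j$, fixed costs $K_j\ge0$, a lost sale penalty $p\ge 0$, and a non-decreasing penalty $f(k)$ for selling a $k$-th choice. The profit is
$$\Pi(S)=\sum_{j\in S}\sum_{k=1}^nP_j^k(S)[\pi_j-f(k)]-pP_0(S)-\sum_{j\in S}K_j .$$
Since the optimal profit can be negative when $p>0$, we work with the *gain* $G(S)=\Pi(S)-\Pi(\emptyset)$. It has the same maximizers as the profit and equals the profit when $p=0$. We have
$$G(S)=\sum_{j\in S}c_j(S),\qquad c_j(S)=\sum_{k=1}^nP_j^k(S)[\pi_j+p-f(k)]-K_j ,$$
and we call $c_j(S)$ the *contribution* of $j$ to $S$. Let $G^*=G(S^*)$ be the optimal gain. Let $w=\max\{0,\max_jG(\{j\})\}$, and write $x^+=\max\{x,0\}$.

Except in Proposition 2, we assume that no sale is worse than a lost sale:
$$\pi_j+p\ge f(n)\quad\text{for all } j. \tag{A}$$
This holds, for example, if the margins are non-negative and $p\ge f(n)$. By (1) and (A),
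$$c_j(T)\ge c_j(S)\quad\text{for } j\in T\subseteq S. \tag{2}$$
In particular $G^*\le nw$, which gives the ratio $n$ in the last row of Table 1.

A *two-stage algorithm* has two parts. Part I sees the choice model, may run for any length of time, and stores an output of size polynomial in that of the model. Part II sees the model, the stored output and a scenario, and returns an assortment $S$ in polynomial time. The algorithm has *ratio* $\rho$ if $\rho\,G(S)\ge G^*$ for every model and scenario under consideration. All data are rational and encoded in binary.

## 3. Dominance

The In-Out paper shows that a dominated product can belong to the optimal assortment. In this section we turn to dominance between assortments.

Let $X$ be a finite non-empty set of candidates and $V$ a finite set of voters. Voter $v$ has a weight $\omega_v>0$ and gives a real score $u_v(S)$ to each $S\in X$. Let $\Omega=\sum_v\omega_v$. The first lemma assigns each voter a quota. A lottery meets each quota reasonably often, while no candidate exceeds many quotas. The proof is the minimax argument for stable lotteries (Cheng et al. 2020, Jiang et al. 2020), with a convex payoff as in Charikar et al. (2025).

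**Lemma 1.** *For every $\theta\in(0,1/2]$ there are numbers $\bar u_v$ and a probability distribution $\mu$ on at most $|V|+1$ candidates such that:*

*(a) for every voter $v$, $\mu\{M:u_v(M)\ge\bar u_v\}\ge\theta$;*

*(b) for every $S\in X$, the voters with $u_v(S)>\bar u_v$ have total weight at most $2\theta\Omega$.*

*Proof.* For distributions $\mu,\nu$ on $X$, let $F_v(\mu,S)=\mu\{M:u_v(M)\ge u_v(S)\}$ and
$$U(\mu,\nu)=\sum_{S}\nu(S)\sum_v\omega_v\,\psi(F_v(\mu,S)),\qquad \psi(z)=\Big(1-\frac z{2\theta}\Big)^+ .$$
The function $U$ is continuous, convex in $\mu$ and linear in $\nu$.

If $S$ is drawn from $\nu$, then $\Pr[F_v(\nu,S)\le z]\le z$ for all $z\ge0$. Indeed, if this event is non-empty, let $S_0$ be a member of it with the lowest score. The event is contained in $\{S:u_v(S)\ge u_v(S_0)\}$, which has probability $F_v(\nu,S_0)\le z$. It follows that
$$\mathbb E\,\psi(F_v(\nu,S))=\frac1{2\theta}\int_0^{2\theta}\Pr[F_v(\nu,S)\le z]\,dz\le\theta .$$
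Hence $U(\nu,\nu)\le\theta\Omega$ for every $\nu$. By the minimax theorem, some $\mu$ satisfies
$$\sum_v\omega_v\,\psi(F_v(\mu,S))\le\theta\Omega\quad\text{for all } S\in X. \tag{3}$$

Let $\bar u_v$ be the largest value of $u_v$ for which (a) holds. If $u_v(S)>\bar u_v$, then $F_v(\mu,S)<\theta$ and so $\psi(F_v(\mu,S))>1/2$. Thus (3) implies (b).

Finally, keep the quotas fixed. Condition (b) does not involve $\mu$, and (a) consists of $|V|$ linear inequalities. An extreme point of the set of distributions satisfying (a) has at most $|V|+1$ positive entries. Q.E.D.

For very short lists we use the following known result.

**Lemma 2** (Charikar et al. 2025, Theorem 2). *For every integer $r\ge1$ there is a set $\mathcal L$ of at most $r$ candidates such that, for every $S\in X$, at most $10|V|/r$ voters have $u_v(S)>\max_{M\in\mathcal L}u_v(M)$.*

Their statement is for strict rankings and has the constant $9.8217$. The version above follows by breaking ties arbitrarily. The constant $16$ follows from Jiang et al. (2020).

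## 4. The Master-Prune Algorithm

In this section we treat the case $f=0$, as an instance of a more general setting. We say that the gain $G(S)=\sum_{j\in S}c_j(S)$ is *separable* if $c_j(S)=g_j(x_j(S))$, where

- the numbers $x_j(S)$ are known in Part I and satisfy $x_j(T)\ge x_j(S)$ for $j\in T\subseteq S$;
- the functions $g_j$ are revealed in Part II, and each $g_j^+$ is non-decreasing.

When $f=0$ we take $x_j=P_j$ and $g_j(x)=(\pi_j+p)x-K_j$. We may also subtract from $g_j$ a non-negative multiple of $\sqrt x$, which is the form of the inventory cost in van Ryzin and Mahajan (1999). In that case $g_j$ is convex with $g_j(0)\le0$, so $g_j^+$ is still non-decreasing.

**Algorithm 1** Master-Prune Algorithm (Part I)

1. Let the candidates be all assortments, and let the voters be the products, each with weight 1.
2. Set $u_j(S)=x_j(S)$ if $j\in S$. If $j\notin S$, set $u_j(S)$ to a constant below all values of $x_j$.
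3. Apply Lemma 1 with $\theta=1/\sqrt{2n}$, and let the list of masters $\mathcal L$ be the support of $\mu$.
4. Store the masters, the numbers $x_j(M)$ for $j\in M\in\mathcal L$, and the numbers $x_j(\{j\})$.

**Algorithm 2** Master-Prune Algorithm (Part II)

1. For each $M\in\mathcal L$, compute $A(M)=\sum_{j\in M}c_j(M)^+$. Let $A$ be the largest of these values.
2. If $A\ge w$, return $M^+=\{j\in M:c_j(M)>0\}$ for a master $M$ that attains $A$.
3. Otherwise, return the best single-product assortment.

Finding $\mu$ in (3) is a linear program with $2^{O(n)}$ variables and constraints. Part II needs only $O(n^2)$ evaluations of the functions $g_j$.

**Lemma 3.** *Suppose that the gain is separable or that (2) holds. Then $c_j(S)\le w$ for all $j\in S$. Moreover, for any list of masters, Part II returns an assortment with gain at least $\max\{A,w\}$.*

*Proof.* In both cases $c_j(T)^+\ge c_j(S)^+$ for $j\in T\subseteq S$. Taking $T=\{j\}$ gives the first claim. Taking $S=M$ and $T=M^+$ gives $c_j(M^+)\ge c_j(M)>0$ for all $j\in M^+$, so $G(M^+)\ge A(M)$. Q.E.D.

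**Theorem 1.** *Suppose that the gain is separable, as it is for every RBM when $f=0$.*

*(i) The Master-Prune Algorithm uses at most $n+1$ masters and has ratio $\sqrt{8n}$.*

*(ii) For every integer $r\ge1$ there is a list of at most $r$ masters such that $G^*\le rA+10nw/r$ in every scenario.*

*Proof.* We first note that
$$j\in S^*\text{ and }u_j(M)\ge u_j(S^*)\quad\Longrightarrow\quad j\in M\text{ and }c_j(M)^+\ge c_j(S^*)^+ . \tag{4}$$
This follows from the definition of the scores and the monotonicity of $g_j^+$.

(i) Let $E=\{j\in S^*:u_j(S^*)>\bar u_j\}$. By Lemma 1(b), $|E|\le2\theta n=\sqrt{2n}$. By Lemma 3, the products in $E$ contribute at most $\sqrt{2n}\,w$ to $G^*$.

Now draw $M$ from $\mu$. By Lemma 1(a), each $j\in S^*\setminus E$ has $u_j(M)\ge\bar u_j\ge u_j(S^*)$ with probability at least $\theta$. By (4),
$$A\ge\mathbb E\,A(M)\ge\theta\sum_{j\in S^*\setminus E}c_j(S^*)^+ .$$
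Therefore $G^*\le\sqrt{2n}\,(A+w)\le\sqrt{8n}\max\{A,w\}$, and Lemma 3 gives the ratio.

(ii) Take the list from Lemma 2, with the same scores. At most $10n/r$ products of $S^*$ give $S^*$ a higher score than every master, and each of them contributes at most $w$. By (4), the other products of $S^*$ contribute at most $\sum_{M\in\mathcal L}A(M)\le rA$ in total. Q.E.D.

The ratio $\sqrt{8n}$ is smaller than the greedy bound $n-1$ for all $n\ge10$. Part (ii) shows that $O(\sqrt n)$ masters are enough for a ratio of $O(\sqrt n)$. It also gives a constant ratio when the optimal gain is spread over many products. With $r=\lceil20/\delta\rceil$ masters, we have $A\ge G^*/(2r)$ in every scenario with $G^*\ge\delta nw$, however large $n$ is.

The same masters can be used when a limit $C\ge1$ on the number of products is revealed in Part II. We keep only the $C$ largest positive contributions of each master, and redefine $A(M)$ accordingly. The proof is unchanged, because it counts only products of $S^*$, of which there are at most $C$.

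## 5. Substitution Penalties

Without fixed costs, an arbitrary substitution penalty is easy to accommodate.

**Proposition 1.** *If all fixed costs are zero, there is a two-stage algorithm with ratio $\sqrt{8n}+1$ for all $\pi$, $p$ and $f$ that satisfy (A).*

*Proof.* Write $G=R+J$, where
$$R(S)=\sum_{j\in S}[\pi_j+p-f(n)]P_j(S),\qquad J(S)=\sum_{j\in S}\sum_k[f(n)-f(k)]P_j^k(S).$$
Both terms are non-negative. The set $\mathcal N$ maximizes $J$, since it gives every customer his first choice. The function $R$ is separable. If $T$ is the assortment that Theorem 1(i) gives for $R$, then
$$G^*\le\sqrt{8n}\,R(T)+J(\mathcal N)\le\sqrt{8n}\,G(T)+G(\mathcal N).$$
We return the better of $T$ and $\mathcal N$. Q.E.D.

When both costs are present, the way a product ranks the assortments depends on the scenario. For a linear penalty we handle this by giving each product many votes, one for each point on a grid of possible trade-offs between the volume and the rank of its sales. A product whose contribution nearly cancels needs a fine grid. However, little is lost by ignoring such a product, so its votes can be given small weights.

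**Theorem 2.** *For every RBM there is a list of $O(n^{3/2}\log n)$ masters with which Part II has ratio $O(\sqrt n\log n)$ in all scenarios that satisfy (A) and have $f(k)=b(k-1)$ for some $b\ge0$.*

*Proof.* We may assume $n\ge3$.

*Step 1: contributions.* For $k\le n-1$ let $\zeta_k=(n-1-k)/(n-2)\in[0,1]$. For $j\in S$ and $z\ge1$, define the loss
$$L_j(S,z)=\sum_{k=1}^{n-1}(1-\zeta_k+z\zeta_k)\,[P_j^k(\{j\})-P_j^k(S)],$$
which depends only on the choice model. The brackets are non-negative by (1), so
$$0\le L_j(S,z)\le L_j(S,z')\le(1+\delta)L_j(S,z)\quad\text{for } z\le z'\le(1+\delta)z. \tag{5}$$

Given a scenario, let $s_j=\pi_j+p-b(n-2)$. By (A), $s_j\ge b$. Hence $\pi_j+p=z_js_j$ for some $z_j\in[1,n-1]$, where we take $z_j=1$ if $s_j=0$. By linearity, $\pi_j+p-f(k)=s_j(1-\zeta_k+z_j\zeta_k)$ for $k\le n-1$. Let
$$w_j=\sum_{k=1}^{n-1}P_j^k(\{j\})[\pi_j+p-f(k)]-K_j .$$
By (A), $w_j\le w$ and
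$$c_j(S)\ge w_j-s_jL_j(S,z_j). \tag{6}$$
Equality holds in (6) when $|S|\ge2$, because no customer then buys his $n$-th choice.

*Step 2: the list.* Let $I=\lceil\frac12\log_2n\rceil$. For each $\delta\in\{2^{-2},\dots,2^{-I-1}\}$ let
$$Z_\delta=\{(1+\delta)^i: i=0,1,\dots,\lceil\ln n/\ln(1+\delta)\rceil\}.$$
We have $|Z_\delta|\le2+(2\ln n)/\delta\le(3\ln n)/\delta$.

Create a voter $(j,\delta,z)$ of weight $\delta$ for every product $j$, every such $\delta$ and every $z\in Z_\delta$. Its score is $-L_j(S,z)$ if $j\in S$, and a constant below all these values otherwise. There are $O(n^{3/2}\log n)$ voters, and their total weight is at most $\bar\Omega=3nI\ln n$. Apply Lemma 1 with $\theta=1/(2\sqrt{\bar\Omega})$, and let the masters be the support of $\mu$.

*Step 3: the ratio.* If $|S^*|\le1$ then $G^*=w$, so assume $|S^*|\ge2$. The products with $c_j(S^*)\le w/\sqrt n$ contribute at most $\sqrt n\,w$ in total.

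Every other $j\in S^*$ has $w_j\ge c_j(S^*)>w/\sqrt n\ge w_j/\sqrt n$ and $w_j>0$. We can therefore choose a voter $v_j=(j,\delta,z')$ with
$$2\delta w_j<c_j(S^*)\le4\delta w_j,\qquad z_j\le z'\le(1+\delta)z_j .$$
We split these products into two groups.

The first group has $u_{v_j}(S^*)>\bar u_{v_j}$. Since $c_j(S^*)\le4\omega_{v_j}w$, Lemma 1(b) shows that it contributes at most $8\theta\bar\Omega w$.

Let $j$ be in the second group and draw $M$ from $\mu$. With probability at least $\theta$, we have $j\in M$ and $L_j(M,z')\le L_j(S^*,z')$. In that event, (5) and the equality in (6) give
$$s_jL_j(M,z_j)\le(1+\delta)s_jL_j(S^*,z_j)=(1+\delta)[w_j-c_j(S^*)].$$
By (6), $c_j(M)\ge c_j(S^*)-\delta w_j\ge c_j(S^*)/2$. Taking expectations, the second group contributes at most $2A/\theta$.

Adding the three bounds gives $G^*\le\sqrt n\,w+4\sqrt{\bar\Omega}\,(w+A)$. By Lemma 3, the ratio is at most $\sqrt n+8\sqrt{\bar\Omega}=O(\sqrt n\log n)$. Q.E.D.

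## 6. Worst Case Bounds

We now show that no two-stage algorithm has a smaller exponent, whatever it stores. We need a single choice model in which the margins alone encode a hard problem.

Our starting point is the following result. It is the version, for universal factor graphs, of the theorem of Chan (2016) on predicates that support a pairwise independent subgroup. We state it for the Hadamard predicate, which accepts $q+1$ of the $2^q$ strings of length $q$.

**Lemma 4** (Austrin et al. 2021). *Let $q\ge7$ be one less than a power of two, and let $\eta>0$. There is a polynomial-time map from 3-SAT formulas $\phi$ to systems of constraints, each on $q$ Boolean variables, such that:*

*(a) the set of variables and the list of $q$-tuples on which the constraints act depend only on the length of $\phi$;*

*(b) if $\phi$ is satisfiable, some assignment satisfies at least a fraction $1-\eta$ of the constraints;*

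*(c) otherwise, no assignment satisfies more than a fraction $(q+1)2^{-q}+\eta$.*

Let $\operatorname{ind}(H)$ be the independence number of a graph $H$, and let $H[W]$ be the subgraph induced by $W$. The next proof uses the graph of Feige et al. (1996) with the usual random sampling of blocks. We keep *all* local assignments as vertices, so that the graph does not depend on the formula. The number of vertices is then about the square of the gap.

**Lemma 5.** *Let $\epsilon\in(0,1/2)$. For all large $\ell$ there are a graph $H$ on $n$ vertices, with $\ell\le n\le\ell^{O(1)}$, an integer $a\ge1$, and a circuit of polynomial size that maps each formula $\phi$ of $\ell$ bits to a vertex set $W$, such that*
$$\operatorname{ind}(H[W])\ge a\,n^{1/2-\epsilon}\ \text{ if }\phi\text{ is satisfiable},\qquad \operatorname{ind}(H[W])\le a\ \text{ otherwise.}$$

*Proof.* Choose $q$ in Lemma 4 so large that
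$$\gamma=\frac{q-1-\log_2(q+2)}{2q+2}>\frac12-\epsilon .$$
Take $\eta=2^{-q}$ and let $s=(q+2)2^{-q}\le1/4$. Let $D$ be the number of variables plus $\ell+10$. Set $t=\lceil\log_2D\rceil$, $R=\lceil Ds^{-t}\rceil$ and $a=12D$.

Draw $R$ independent *blocks*, each consisting of $t$ independent random positions in the list of constraints. An assignment satisfies a block if it satisfies all $t$ of its constraints.

Suppose $\phi$ is unsatisfiable. Any given assignment satisfies at most $Rs^t\le2D$ blocks in expectation. By the Chernoff bound, it satisfies $12D$ or more with probability at most $2^{-12D}$. There are at most $2^D$ pairs of a formula and an assignment.

Suppose $\phi$ is satisfiable. The assignment in Lemma 4(b) satisfies at least $R2^{-t}\ge D(2s)^{-t}\ge8D$ blocks in expectation. It satisfies fewer than half of its expected number with probability at most $e^{-D}$. There are at most $2^\ell$ formulas.

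Since $2^{-11D}+2^\ell e^{-D}<1$, we can fix blocks for which none of these events occurs.

The vertices of $H$ are the pairs consisting of a block and a string in $\{0,1\}^{qt}$. The string gives a value to each occurrence of a variable in the block. Two distinct vertices are adjacent if they give different values to occurrences of the same variable. In particular, the vertices of one block form a clique. By Lemma 4(a), $H$ does not depend on $\phi$.

Let $W$ consist of the vertices whose string gives each variable a single value and satisfies the constraints of its block for $\phi$. Given the blocks, $W$ is computable in polynomial time. Moreover, $\operatorname{ind}(H[W])$ is the largest number of blocks that one assignment satisfies. This number is at most $a$ if $\phi$ is unsatisfiable, and at least $D(2s)^{-t}/2=a(2s)^{-t}/24$ if $\phi$ is satisfiable.

Let $Q=2^t$, so that $D\le Q<2D$. Then $\ell\le n=R2^{qt}\le Q^{2q+2}$, and
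$$(2s)^{-t}=Q^{\,q-1-\log_2(q+2)}\ge n^{\gamma}.$$
For large $\ell$ this is at least $24n^{1/2-\epsilon}$. Q.E.D.

**Theorem 3.** *Let $\epsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no two-stage algorithm has ratio $n^{1/2-\epsilon}$. This holds when $p=0$, $f=0$ and only the margins are unknown in Part I, under either of the following restrictions:*

*(i) every type lists at most two products, the fixed cost is the same for all products, and every margin is $1$ or $1-\frac1{2n}$;*

*(ii) there are no fixed costs and there are $n$ types.*

*Proof.* Apply Lemma 5 with $\epsilon/2$, and let the products be the vertices of $H$.

(i) We use a form of the standard reduction from independent set to facility location with profits (see Feige et al. (2013)). For each edge $\{i,j\}$, give weight 1 to each of the types $(i,j)$ and $(j,i)$. Give weight $2n-2\deg(j)$ to the type $(j)$. Give the empty type the weight that brings the total to $Z=2n^2$. The proportions are the weights divided by $Z$.

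If $j\in S$ has $d_j(S)$ neighbors in $S$, then $ZP_j(S)=2n-d_j(S)$. Set all fixed costs to $(2n-1)/Z$. Let $\pi_j=1$ for $j\in W$ and $\pi_j=1-\frac1{2n}$ otherwise. Then
$$Zc_j(S)=1-d_j(S)\ \text{ for } j\in W,\qquad Zc_j(S)\le0\ \text{ for } j\notin W. \tag{7}$$
Hence $ZG(S)$ is at most the number of products of $S\cap W$ with no neighbor in $S$. Equality holds when $S$ is an independent subset of $W$. It follows that $ZG^*=\operatorname{ind}(H[W])$.

(ii) We follow Aouad et al. (2018). Type $j$ lists the neighbors $i<j$ of $j$, in any order, and then $j$. It has weight $n^{-j}$, and $Z$ is the total weight. Let $\pi_j=n^j$ for $j\in W$ and $\pi_j=0$ otherwise.

Type $j$ adds 1 to $ZG(S)$ if $j\in W$ and the type buys $j$. Otherwise it adds between $0$ and $1/n$. The products bought by their own types form an independent set, and all products of an independent assortment are bought by their own types. Therefore $\operatorname{ind}(H[W])\le ZG^*\le\operatorname{ind}(H[W])+1$.

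In both cases the choice model and the fixed costs depend only on $\ell$, so the output of Part I can be built into a circuit. Let $S$ be the assortment returned by Part II. If $\phi$ is unsatisfiable, then $ZG(S)\le a+1\le2a$. If $\phi$ is satisfiable, then $ZG(S)\ge an^{\epsilon/2}>2a$ for large $\ell$. Thus 3-SAT has circuits of polynomial size. Q.E.D.

The margins in (ii) are exponentially spread. Part (i) shows that, with a fixed cost, one-step substitution and a very small discount on some products are already enough.

Our results extend beyond assortment planning. A *demand query* to a set function $\varphi$ gives prices $y_j$ and asks for a set $S$ that maximizes $\varphi(S)-\sum_{j\in S}y_j$.

**Corollary 1.** *For every submodular function $\varphi$ on $n$ items with $\varphi(\emptyset)=0$, one can store $n+1$ sets and $O(n^2)$ marginal values from which every demand query is answered within a factor $\sqrt{8n}$, in $O(n^2)$ arithmetic operations. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a ratio of $n^{1/2-\epsilon}$ is impossible with polynomial storage and query time. This is so even for coverage functions, and also for weighted independent set in a preprocessed graph.*

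*Proof.* Let $x_j(S)=\varphi(S\cap\{1,\dots,j\})-\varphi(S\cap\{1,\dots,j-1\})$ and $g_j(x)=x-y_j$. The contributions add up to the objective, and submodularity makes it separable. Theorem 1(i) gives the first claim.

In the model of Theorem 3(i), $\varphi(S)=Z(1-P_0(S))=\sum_{j\in S}(2n-d_j(S))$ is a coverage function. Set the prices to $2n-1$ on $W$ and $2n$ elsewhere. As in (7), the optimal value is $\operatorname{ind}(H[W])$. Both lower bounds now follow from Lemma 5, the second by using the indicator of $W$ as the weights. Q.E.D.

For lists of masters, the following example gives a bound with no complexity assumption.

**Example 1.** Let $n=m^2$, let $H$ consist of $m$ disjoint cliques of size $m$, and use the model of Theorem 3(i). Form $W$ by choosing one random product from each clique, so that $ZG^*=m$. By (7), a product survives pruning only if it is in $W$ and is the only member of the master in its clique. A given master thus keeps $h$ or more products with probability at most $\binom mhm^{-h}\le1/h!$. If $h!>|\mathcal L|$, there is a scenario in which Part II earns less than $h/Z$. Every list of polynomial length therefore has ratio $\Omega(\sqrt n/\log n)$. □

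## 7. Robustness

In this section we examine which of our assumptions can be dropped. Proposition 1 allows any penalty function but no fixed cost, and Theorem 2 allows fixed costs but only a linear penalty. The next result shows that the two cannot be merged.

**Theorem 4.** *Let $\epsilon\in(0,1)$, and suppose that the margins and the function $f$ are revealed in Part II. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no two-stage algorithm has ratio $n^{1-\epsilon}$. This holds even if (A) is satisfied, $p=0$, and all products have the same fixed cost, known in Part I.*

*Proof.* For a graph $\Gamma$ on $\{1,\dots,m\}$, it is NP-hard to distinguish $\operatorname{ind}(\Gamma)\ge m^{1-\epsilon/4}$ from $\operatorname{ind}(\Gamma)\le m^{\epsilon/4}$ (Håstad 1999, Zuckerman 2007). We build a choice model that depends only on $m$, and encode $\Gamma$ in the scenario.

*The choice model.* List the two-element subsets of $\{1,\dots,m\}$ as $e_1,\dots,e_D$. There are $m^2$ *main* products $j=(j_1,j_2)$ and $2D$ *filler* products $o_1,\dots,o_{2D}$, so $n<2m^2$. An ordered pair $(i,j)$ of main products has *class* $h$ if $\{i_1,j_1\}=e_h$ or $\{i_2,j_2\}=e_h$. A pair has at most two classes.

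Let $B=8m^2$. For each $h$ and each pair $(i,j)$ of class $h$, create the type $(o_1,\dots,o_{2h},i,j)$ with weight $B^h$. Let $T$ be the total weight of these types. For each main product $j$, create the type $(j)$ with weight $C=4T(T+1)$. Let $Z$ be the total weight of all types, and set the fixed cost to $(C+T)/Z$.

*The scenario.* Let $y_h=B^{-h}$ if $e_h$ is an edge of $\Gamma$, and $y_h=B^{-h-1}$ otherwise. This sequence is non-increasing. Set
$$f(1)=f(2)=0,\qquad f(2h+1)=f(2h+2)=1-y_h\quad(h=1,\dots,D),$$
and keep $f$ constant from $2D+2$ onward.

Fillers have margin 1. A main product $j$ has margin $1+\beta_j$, where $\beta_j$ is chosen so that $Zc_j(\{j\})=1$. As a function of $\beta_j$, the quantity $Zc_j(\{j\})$ is affine with slope at least $C$, and its value at 0 lies in $[-T,0]$. Hence $0<\beta_j\le(T+1)/C=1/(4T)$. Assumption (A) holds, and all the numbers can be computed in polynomial time.

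*The optimal gain.* A filler has $Zc_j(S)\le T-(C+T)<0$. By (2), we may therefore restrict attention to sets $S$ of main products. For these,
$$Zc_j(S)=1-\sum_{i\in S}\ \sum_{h:\,(i,j)\text{ has class }h}B^h(y_h+\beta_j).$$
Say that $i$ and $j$ *conflict* if $\{i_1,j_1\}$ or $\{i_2,j_2\}$ is an edge of $\Gamma$. If $j$ conflicts with a member of $S$, then one term of the sum is at least 1, so $c_j(S)\le0$. Otherwise
$$1\ge Zc_j(S)\ge1-2m^2/B-\beta_jT\ge1/2 .$$
A set has no conflict exactly when both of its coordinate projections are independent in $\Gamma$. The largest such set has size $\operatorname{ind}(\Gamma)^2$. Therefore
$$\operatorname{ind}(\Gamma)^2/2\le ZG^*\le\operatorname{ind}(\Gamma)^2 .$$

The optimal gains in the two cases differ by a factor of at least $m^{2-\epsilon}/2$, which exceeds $n^{1-\epsilon}$ for large $m$. Building the output of Part I into a circuit completes the proof. Q.E.D.

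The proportions $\alpha_\tau$ must also be known in Part I. The model of Theorem 3(i), with $W=\mathcal N$, encodes an arbitrary graph in the proportions of the types of length at most two. If these proportions are revealed only in Part II, the bound $n^{1-\epsilon}$ for independent set applies again.

Finally, assumption (A) cannot simply be removed.

**Proposition 2.** *Without (A), no two-stage algorithm has a finite ratio unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even if only the margins are unknown in Part I.*

*Proof.* Start from the model of Theorem 3(i) on products $1,\dots,n$. Add two products $o_1,o_2$ with margin 0, and add the type $(o_1,o_2,1,\dots,n)$ with weight 1. Let $Z$ be the new total weight, and let all fixed costs be $(2n-1)/Z$. Set $f(1)=f(2)=0$ and $f(k)=a+1$ for $k\ge3$.

An assortment that contains $o_1$ or $o_2$ has $ZG\le n-(2n-1)\le0$. Any other non-empty assortment has $ZG\le\operatorname{ind}(H[W])-a$, with equality for a non-empty maximum independent subset of $W$. Hence $G^*>0$ exactly when $\phi$ is satisfiable. An algorithm with a finite ratio returns an assortment of positive gain in exactly this case. Q.E.D.

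## 8. Conclusion

In this paper we study assortment planning when the ranking-based choice model is known in advance but prices and costs are not. Provided that no sale is worse than a lost sale, a short list of master assortments lowers the approximation exponent from $1$ to $1/2$. This holds for arbitrary margins, fixed costs, lost sale penalties and linear substitution penalties. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no two-stage algorithm has a smaller exponent, and the improvement disappears when a fixed cost is combined with a penalty function of unknown shape.

Our work has some limitations. Part I takes exponential time, and by the result of Aouad et al. (2018) it cannot be made polynomial unless $\mathrm P=\mathrm{NP}$. Our guarantees concern the worst case, and we have not tested the algorithm on data. We also do not know whether the logarithmic factor in Theorem 2 is needed, or how much preprocessing helps when preference lists are short and there is no fixed cost.

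## References

*Heuristics for the Assortment Planning Problem under Ranking-based Consumer Choice Models*. Working paper (the In-Out paper).

Aouad, A., V. Farias and R. Levi (2021), 'Assortment optimization under consider-then-choose choice models', *Management Science* **67**(6).

Aouad, A., V. Farias, R. Levi and D. Segev (2018), 'The approximability of assortment optimization under ranking preferences', *Operations Research* **66**(6).

Austrin, P., J. Brown-Cohen and J. Håstad (2021), 'Optimal inapproximability with universal factor graphs', *Proceedings of SODA*.

Bazzi, A., S. Fiorini, S. Pokutta and O. Svensson (2015), 'No small linear program approximates vertex cover within a factor $2-\epsilon$', *Proceedings of FOCS*. arXiv:1503.00753.

Berbeglia, G. and G. Joret (2020), 'Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments', *Algorithmica* **82**.

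Bertsimas, D. and V. V. Mišić (2019), 'Exact first-choice product line optimization', *Operations Research* **67**(3).

Chan, S. O. (2016), 'Approximation resistance from pairwise-independent subgroups', *Journal of the ACM* **63**(3).

Charikar, M., A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang (2025), 'Six candidates suffice to win a voter majority', *Proceedings of STOC*. arXiv:2411.03390.

Cheng, Y., Z. Jiang, K. Munagala and K. Wang (2020), 'Group fairness in committee selection', *ACM Transactions on Economics and Computation* **8**(4).

Feige, U., S. Goldwasser, L. Lovász, S. Safra and M. Szegedy (1996), 'Interactive proofs and the hardness of approximating cliques', *Journal of the ACM* **43**(2).

Feige, U., N. Immorlica, V. Mirrokni and H. Nazerzadeh (2013), 'PASS approximation: A framework for analyzing and designing heuristics', *Algorithmica* **66**.

Feige, U. and S. Jozeph (2014), 'Demand queries with preprocessing', *Proceedings of ICALP*.

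Feldman, J., A. Paul and H. Topaloglu (2019), 'Assortment optimization with small consideration sets', *Operations Research* **67**(5).

Goemans, M., N. Harvey, S. Iwata and V. Mirrokni (2009), 'Approximating submodular functions everywhere', *Proceedings of SODA*.

Håstad, J. (1999), 'Clique is hard to approximate within $n^{1-\epsilon}$', *Acta Mathematica* **182**.

Jiang, Z., K. Munagala and K. Wang (2020), 'Approximately stable committee selection', *Proceedings of STOC*.

van Ryzin, G. and S. Mahajan (1999), 'On the relationship between inventory costs and variety benefits in retail assortments', *Management Science* **45**(11).

Zuckerman, D. (2007), 'Linear degree extractors and the inapproximability of max clique and chromatic number', *Theory of Computing* **3**.
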